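# Converse implications for Guignard-type constraint qualifications of second and higher order in smooth multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much is gained by the convex hulls in the second-order generalized Guignard constraint qualification of Aghezzaf. For data with Lipschitz Hessians, we show that this qualification forces an additional inequality on the Hessians. As a result, for generic Hessians it is equivalent to Ben-Tal's qualification in every nonzero critical direction in which it is not vacuous. Moreover, its form for the constraints alone, assumed in all directions, implies Abadie's qualification. Both statements fail for Hölder Hessians. For infinitely differentiable constraints, again without objectives, we treat every order $k\ge2$. The Guignard qualification of even order $k$ implies the Abadie qualifications of all lower orders, whereas for odd $k$ the highest order implied is $(k-1)/2$.

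**Keywords:** Multiobjective programming, second-order constraint qualification, Guignard constraint qualification, Abadie constraint qualification, higher-order tangent sets

## 1. Introduction

Aghezzaf (1999), building on Kawasaki (1988) and Maeda (1994), obtained second-order Kuhn-Tucker conditions for efficiency under a generalized Guignard constraint qualification. It requires a second-order linearizing set to lie in the closed convex hulls of certain second-order tangent sets. In this paper, we ask how much weaker such a hypothesis is than the qualifications which use no convex hull.

At first order the difference is large. Guignard's qualification often holds for complementarity constraints when Abadie's does not (Flegel and Kanzow, 2005). Hamada, Hayano and Teramoto (2025) compare the two in generic families. For several objectives, Guignard's qualification on the constraints does not even yield Kuhn-Tucker multipliers (Wang and Yang, 1991). At second order, the implications known to us lead from conditions of Ben-Tal or Zangwill type to those of Abadie type, and from these to those of Guignard type; see Aghezzaf (1999) and Xiao, Tuyen, Yao and Wen (2017). We prove implications in the opposite direction.

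For Lipschitz Hessians which satisfy a generic nondegeneracy condition, Aghezzaf's qualification implies Ben-Tal's in every nonzero critical direction with a nonempty linearizing set. For constraints with Lipschitz Hessians, Kawasaki's qualification in all directions implies Abadie's, with no nondegeneracy condition. It therefore closes the gap of Wang and Yang. For infinitely differentiable constraints, the step from Guignard order $k$ to Abadie order $k-1$ is valid for every even $k$ and for no odd $k\ge3$. The implications to Abadie's qualifications concern the constraints alone. They can fail when objectives enter the linearizing set (Example 3.1).

Section 2 contains the definitions and two lemmas. Section 3 gives the second-order results. In Section 4, we determine which gradients and Hessians are compatible with Aghezzaf's qualification in the Lipschitz and Hölder classes, and show that Lipschitz continuity is needed. Section 5 deals with higher orders.

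## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Vector inequalities are understood componentwise. Our problem is

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in A=\{x\mid g(x)\le0\}.$$

We study a feasible point $\bar x$, and normalize so that $\bar x=0$ and $f(0)=0$. The point is *efficient* if no $x\in A$ satisfies $f(x)\le0$, $f(x)\ne0$. It is *locally weakly efficient* if no $x\in A$ near $0$ satisfies $f(x)<0$. The data are of class $C^{2,\alpha}$, $0<\alpha\le1$, if their Hessians are Hölder continuous with exponent $\alpha$ near $0$.

Let $E$ be the set of active constraints, and let $I$ be the disjoint union of $\{1,\dots,l\}$ and $E$. For $j\in I$, we write $h_j$ for the corresponding objective or constraint, and put $a_j=\nabla h_j(0)$, $B_j=\nabla^2h_j(0)$. Further, let

$$Q^i=\{x\in A\mid f_j(x)\le0,\ j\ne i\},\qquad I(y)=\{j\in I\mid a_jy=0\}.$$

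**DEFINITION 2.1** *The tangent sets to $X\subseteq\mathbb R^n$ at $0$ are*

$$T_1(X)=\{y\mid \liminf_{t\to0^+}t^{-1}\operatorname{dist}(ty,X)=0\},$$

$$T_2(X)(y)=\{z\mid \liminf_{t\to0^+}t^{-2}\operatorname{dist}(ty+\tfrac12t^2z,X)=0\}.$$

*The linearizing sets are $K_1=\{y\mid a_jy\le0,\ j\in I\}$ and*

$$K_2(y)=\{z\mid a_jz+B_j(y,y)\le0,\ j\in I(y)\}\quad\text{for } y\in K_1,$$

*with $K_2(y)=\emptyset$ for $y\notin K_1$. The sets $K_1^i$ and $K_2^i(y)$ are defined in the same way with the objective $i$ deleted.*

Note that $T_2(X)(0)=T_1(X)$ and $K_2(0)=K_1$. A direction $y\in K_1$ is *critical* if $\nabla f(0)y=0$.

**DEFINITION 2.2** *The second-order generalized Guignard constraint qualification (GGCQ) holds for the direction $y$ if*

$$K_2(y)\subseteq\bigcap_{i=1}^l\overline{co}\,[T_2(Q^i)(y)].\tag{1}$$

*Ben-Tal's qualification (BTCQ) holds for a critical direction $y$ if, for each $i=1,\dots,l$, the system $a_jv+B_j(y,y)<0$, $j\in I(y)\setminus\{i\}$, has a solution $v$.*

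When $l=1$ and $f\equiv0$, condition (1) involves only the constraints. It is then the Guignard-type qualification of Kawasaki (1988), which we call (KCQ).

A *multiplier* is an element of the polyhedral cone

$$M=\{\nu\in\mathbb R^I\mid\nu\ge0,\ \textstyle\sum_j\nu_ja_j=0\}.$$

We put $h_\nu=\sum\nu_jh_j$ and $B_\nu=\sum\nu_jB_j$. A multiplier is *abnormal* if it belongs to $M^i=\{\nu\in M\mid\nu_i=0\}$ for some objective $i$. It is *extreme* if it spans an extreme ray of $M$ and $\sum\nu_j=1$.

We use two theorems of the alternative (Mangasarian, 1969). The system $a_jz+c_j\le0$, $j\in J$, is solvable if and only if $\sum\nu_jc_j\le0$ for all multipliers supported in $J$. The strict system is solvable if and only if $\sum\nu_jc_j<0$ for all nonzero multipliers supported in $J$. These multipliers form a face of $M$, so it suffices to test the extreme ones.

**THEOREM 2.1** (Aghezzaf, 1999, Theorems 3.2 and 4.1(a))

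*(i) If $0$ is efficient and (GGCQ) holds for all critical directions, then for each critical $y$ there is $\nu\in M$ with $\nu_1,\dots,\nu_l>0$ and $B_\nu(y,y)\ge0$.*

*(ii) For a critical direction, (BTCQ) implies (GGCQ).*

In case (i), the positivity of $\nu_1,\dots,\nu_l$ makes every $y\in K_1$ critical. Thus (GGCQ) then holds for all directions.

We define

$$S=\{y\in K_1\mid B_\nu(y,y)\le0\ \ \forall\nu\in M\},\qquad S^i=\{y\in K_1^i\mid B_\nu(y,y)\le0\ \ \forall\nu\in M^i\}.$$

**LEMMA 2.1** *We have $K_2(y)\ne\emptyset$ if and only if $y\in S$, and $K_2^i(y)\ne\emptyset$ if and only if $y\in S^i$. Moreover, $T_1(Q^i)\subseteq S^i$.*

**Proof.** If $y\in K_1$, every multiplier is supported in $I(y)$. The first assertion therefore follows from the theorem of the alternative, and the second follows in the same way. Clearly $T_1(Q^i)\subseteq K_1^i$. For $\nu\in M^i$ and $x\in Q^i$ we have $0\ge h_\nu(x)=\frac12B_\nu(x,x)+o(\|x\|^2)$, which gives the last assertion. ■

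The next lemma is the source of convexity in both Section 3 and Section 5.

**LEMMA 2.2** *Let $K\subseteq\mathbb R^n$ be convex, let $\Phi$ be a finite family of polynomials of degree at most two, and let $Z=\{z\in K\mid\varphi(z)\le0\ \forall\varphi\in\Phi\}$ be nonempty. Assume that*

$$\nabla\varphi(z)(z'-z)\le0\quad\text{whenever } \varphi\in\Phi,\ z\in Z,\ \varphi(z)=0,\ z'\in K.\tag{2}$$

*Then $Z=K\cap\operatorname{aff}Z$; in particular, $Z$ is convex. If all $\varphi\in\Phi$ are affine, then $Z=K$.*

**Proof.** Let $z^0\in Z$ and $z^1\in K\setminus Z$, and put $z(\tau)=z^0+\tau(z^1-z^0)$. Let $\tau^*\in[0,1)$ be the largest number with $z([0,\tau^*])\subseteq Z$.

For some $\varphi\in\Phi$, the polynomial $\psi(\tau)=\varphi(z(\tau))$ is positive at points arbitrarily close to $\tau^*$ on the right. Hence $\psi(\tau^*)=0$ and $\psi'(\tau^*)\ge0$. By (2), $\psi'(\tau^*)\le0$. Therefore

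$$\psi(\tau)=c(\tau-\tau^*)^2,\qquad c>0.$$

This is impossible for affine $\varphi$, which proves the last assertion. In general, $\psi(0)\le0$ forces $\tau^*=0$, so the whole line through $z^0$ and $z^1$ meets $Z$ only at $z^0$.

Consequently, if a line contains two points of $Z$, its intersection with $K$ lies in $Z$. Thus $Z$ is convex. Applying the same fact to the lines in $\operatorname{aff}Z$ through a relative interior point of $Z$, we obtain $K\cap\operatorname{aff}Z\subseteq Z$. ■

## 3. Necessary conditions for the second-order generalized Guignard CQ

We begin with an inequality which (1) forces on the Hessians.

**THEOREM 3.1** *Let the data be of class $C^{2,1}$, and let (GGCQ) hold for a direction $y\in S$. Then, for every abnormal multiplier $\nu$,*

$$B_\nu(y,y)=0\quad\Longrightarrow\quad B_\nu(y,w)\le0\ \text{ for all } w\in K_1.\tag{3}$$

**Proof.** Let $\nu\in M^i$ and $B_\nu(y,y)=0$. There is $L$ such that $h_\nu(x)\ge\frac12B_\nu(x,x)-L\|x\|^3$ near $0$. Let $z\in T_2(Q^i)(y)$. Along a sequence of $t\to0^+$, there are points $x=ty+\frac12t^2z+o(t^2)$ in $Q^i$. At these points,

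$$0\ge h_\nu(x)\ge t^3\left(\tfrac12B_\nu(y,z)-L\|y\|^3\right)+o(t^3).$$

Hence $B_\nu(y,z)\le2L\|y\|^3$. This inequality is affine in $z$, so by (1) it holds on the nonempty set $K_2(y)$. If $z\in K_2(y)$ and $w\in K_1$, then $z+\sigma w\in K_2(y)$ for all $\sigma\ge0$. Letting $\sigma\to\infty$ gives (3). ■

We call the Hessians *nondegenerate* if, for every extreme abnormal $\nu$, the form $B_\nu$ is nonsingular on each nonzero subspace

$$V_J=\{w\mid a_jw=0,\ j\in J\},\qquad J\subseteq I.$$

For fixed gradients, this excludes the zeros of finitely many determinants. None of them vanishes when all $B_j$ are the identity. Nondegenerate Hessians therefore form an open dense set of full measure.

**COROLLARY 3.1** *Let the data be of class $C^{2,1}$ with nondegenerate Hessians. Let $y\ne0$ be a critical direction with $K_2(y)\ne\emptyset$. Then (GGCQ) holds for $y$ if and only if (BTCQ) does.*

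**Proof.** One implication is Theorem 2.1(ii). Suppose that (GGCQ) holds and (BTCQ) fails. By the theorem of the alternative, some extreme abnormal $\nu$ satisfies $B_\nu(y,y)\ge0$. Equality holds because $y\in S$.

If $w\in V_{I(y)}$, then $y\pm\varepsilon w\in K_1$ for small $\varepsilon>0$, and (3) gives $B_\nu(y,w)=0$. Since $0\ne y\in V_{I(y)}$, this contradicts nondegeneracy. ■

Next, we use all directions together. No nondegeneracy is needed from now on.

**THEOREM 3.2** *Let the data be of class $C^{2,1}$, and let (GGCQ) hold for every $y\ne0$. Assume either that $l=1$ and $f\equiv0$, or that every extreme multiplier is abnormal. Then*

$$K_1\cap\bigcap_{i=1}^lT_1(Q^i)=S=K_1\cap\operatorname{span}S.$$

*In particular, this set is a convex polyhedral cone.*

**Proof.** If $l=1$ and $f\equiv0$, the only extreme multiplier which is not abnormal is the unit vector of the objective, and its form $B_\nu$ is zero. Hence, in both cases,

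$$S=\{y\in K_1\mid B_\nu(y,y)\le0\text{ for all extreme abnormal }\nu\}=K_1\cap\bigcap_iS^i.$$

By Lemma 2.1, $K_1\cap\bigcap_iT_1(Q^i)\subseteq S$. Conversely, if $0\ne y\in S$, then (1) shows that each $T_2(Q^i)(y)$ is nonempty, so $y\in T_1(Q^i)$.

For the second equality, apply Lemma 2.2 with $K=K_1$ and $\varphi(y)=B_\nu(y,y)$, where $\nu$ runs through the extreme abnormal multipliers. Condition (2) is trivial at $y=0$. At the other points of $S$ it follows from (3). ■

**COROLLARY 3.2** *Let $g$ be of class $C^{2,1}$, and let (KCQ) hold for every direction, including $y=0$. Then Abadie's qualification holds:*

$$T_1(A)=\{y\mid\nabla g_j(0)y\le0,\ j\in E\}.$$

*Consequently, for any number of objectives, if $0$ is locally weakly efficient, there is $\nu\in M$ with $(\nu_1,\dots,\nu_l)\ne0$.*

**Proof.** By Theorem 3.2 with $f\equiv0$, the cone $T_1(A)$ is closed and convex. For $y=0$, (KCQ) says that its closed convex hull contains the linearizing cone. This proves the equality.

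At a locally weakly efficient point, no $y\in T_1(A)$ satisfies $\nabla f(0)y<0$. Motzkin's theorem now gives the multiplier. ■

The assumption on the multipliers in Theorem 3.2 cannot be dropped.

**EXAMPLE 3.1** Let $f=x_1^2+x_2^2$ and $g=(-x_1,-x_2,x_1x_2)$. Then $S=\{0\}$, so (GGCQ) is vacuous for $y\ne0$. It also holds for $y=0$. However, $K_1\cap T_1(A)$ is the union of two half-axes.

When no constraint is active, Theorem 3.1 strengthens the conclusion of Theorem 2.1(i). Let

$$N=\{y\in K_1\mid B_\nu(y,w)=0\ \text{ for all }\nu\in M,\ w\in K_1\}.$$

**THEOREM 3.3** *Let $E=\emptyset$, let $f$ be of class $C^{2,1}$, and let $0$ be an efficient point at which (GGCQ) holds for all critical directions. Then, for each critical $y\notin N$, there is a multiplier $\nu>0$ with $B_\nu(y,y)>0$. If $N=\{0\}$, there is $c>0$ such that $\max_if_i(x)\ge c\|x\|^2$ near $0$.*

**Proof.** By Theorem 2.1(i), $M$ contains a positive vector $\nu^*$, and $K_1=\ker\nabla f(0)$. We first show that $S\subseteq N$.

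If $M$ is a ray, then $B_{\nu^*}$ is positive semidefinite on $K_1$, and the inclusion follows. Suppose that $\dim M\ge2$. Positive multipliers lie in the relative interior of $M$, so all extreme multipliers are abnormal. For $y\in S$, the linear function $\nu\mapsto B_\nu(y,y)$ is nonpositive on $M$. By Theorem 2.1(i), it is nonnegative at a relative interior point. It therefore vanishes on $M$. Applying (3) to the extreme multipliers and to $\pm w\in K_1$, we obtain $y\in N$.

Thus, for critical $y\notin N$, some $\nu\in M$ satisfies $B_\nu(y,y)>0$. The multiplier $\nu+\varepsilon\nu^*$ has the required properties for small $\varepsilon>0$.

Finally, if the growth estimate fails, there is a sequence of nonzero $x\to0$ with $\max_if_i(x)\le o(\|x\|^2)$. Every cluster point of $x/\|x\|$ lies in $S$, so $N\ne\{0\}$. ■

## 4. Gradients and Hessians compatible with the qualification

We now show that (3) is the only restriction on the first two derivatives which Lipschitz continuity of the Hessians adds. In the next theorem, $0$ is required to be feasible, but not necessarily efficient.

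**THEOREM 4.1** *Let vectors $a_j$ and symmetric forms $B_j$, $j\in I$, be given, and let $0<\alpha\le1$. There is a problem of class $C^{2,\alpha}$ with these derivatives at $0$ which satisfies (GGCQ) for every direction if and only if*

*(a) $K_1\subseteq\overline{co}\,S^i$ for $i=1,\dots,l$, and*

*(b) in the case $\alpha=1$, implication (3) holds for all $y\in S$ and all abnormal $\nu$.*

**Proof.** Condition (a) is necessary by Lemma 2.1 and (1) with $y=0$. Condition (b) is necessary by Theorem 3.1. For the converse, take

$$h_j(x)=a_jx+\tfrac12B_j(x,x)-c\|x\|^{2+\alpha},\qquad j\in I,\tag{4}$$

where $c=1$ if $\alpha<1$, and $c$ will be chosen large if $\alpha=1$.

Let $y\ne0$ and $z\in K_2^i(y)$. Let $J$ consist of the indices $j\ne i$ with $a_jy=0$ and $a_jz+B_j(y,y)=0$. Put $x=ty+\frac12t^2z+t^3w$. For $j\notin J\cup\{i\}$, we have $h_j(x)<0$ when $t>0$ is small. For $j\in J$,

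$$h_j(x)=t^3\left(a_jw+\tfrac12B_j(y,z)\right)-c\,t^{2+\alpha}\|y\|^{2+\alpha}+o(t^{2+\alpha}).$$

If $\alpha<1$, these values are negative, so $z\in T_2(Q^i)(y)$. If $\alpha=1$, the theorem of the alternative provides a vector $w$ which makes them negative, as soon as

$$B_\nu(y,z)<2c\|y\|^3\quad\text{for all extreme }\nu\in M^i\text{ with }B_\nu(y,y)=0.\tag{5}$$

Indeed, every multiplier supported in $J$ lies in $M^i$ and satisfies $B_\nu(y,y)=0$.

To verify (5), we use the bound of Hoffman (1952). The distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the largest violation. Since $I$ has finitely many subsets, there is $\kappa$ with the following two properties.

- For $y\in S^i$, the set $K_2^i(y)$ contains a point $z$ with $\|z\|\le\kappa\|y\|^2$.
- Every $z\in K_2(y)$ can be written as $z'+v$, where $\|z'\|\le\kappa\|y\|^2$ and $a_jv\le0$ for $j\in I(y)$.

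In the second case, $v+\sigma y\in K_1$ for large $\sigma$. Hence (b) gives $B_\nu(y,v)\le0$ for the multipliers in (5). Thus one sufficiently large $c$ ensures (5) in both cases.

For every $\alpha$, we have now proved that $S^i\subseteq T_1(Q^i)$, and that $K_2(y)\subseteq T_2(Q^i)(y)$ for $y\ne0$. Together with (a), this gives (1) for all $y$. ■

The next two examples show that the conclusions of Section 3 fail for each $\alpha<1$.

**EXAMPLE 4.1** Subtract $\|x\|^{2+\alpha}$ from each of the constraints $-x_1$, $-x_2$, $x_1x_2$, as in (4). By the proof above, (KCQ) holds for every direction, and $T_1(A)$ is the union of the two nonnegative half-axes.

For $f=(x_1-2x_2,\ x_2-2x_1)$, one objective is positive on each half-axis away from $0$. Hence $0$ is locally weakly efficient. The direction $(1,1)$ lies in the linearizing cone and decreases both objectives. Thus both conclusions of Corollary 3.2 fail.

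**EXAMPLE 4.2** Consider the unconstrained problem with

$$f=(\phi,-\phi),\qquad\phi(x)=x_1x_2+\|x\|^{2+\alpha}\sin\log\|x\|,\qquad\phi(0)=0.$$

The data are of class $C^{2,\alpha}$, and every point is efficient. The Hessians are nondegenerate, $N=\{0\}$, and $S$ is the union of the two axes.

For $0\ne y\in S$ and any $z$, the function $\phi(ty+\frac12t^2z)$ changes sign infinitely often as $t\to0^+$. Hence $T_2(Q^i)(y)=\mathbb R^2$. In particular, $T_1(Q^i)$ contains both axes, so (GGCQ) holds for all directions. Nevertheless, (BTCQ) fails on $S$, and $f$ has nonzero zeros arbitrarily close to $0$. Thus Corollary 3.1 and Theorem 3.3 fail.

## 5. Constraint qualifications of higher order

In this section, $g$ is of class $C^\infty$, and the qualifications involve the constraints only. We delete the inactive constraints.

An *arc* is a polynomial map $p:\mathbb R\to\mathbb R^n$ with $p(0)=0$. All estimates refer to $t\to0^+$. Let $\Pi_k$ be the set of arcs for which $g(p(t))\le O(t^{k+1})$, meaning that the positive part of $g(p(t))$ is $O(t^{k+1})$. For an arc $p$, put

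$$K_k[p]=\{z\mid p+t^kz\in\Pi_k\},$$

$$T_k[p]=\{z\mid\liminf_{t\to0^+}t^{-k}\operatorname{dist}(p(t)+t^kz,A)=0\}.$$

The set $K_k[p]$ is convex, since $g(p+t^kz)=g(p)+t^k\nabla g(0)z+O(t^{k+1})$.

**DEFINITION 5.1** *The Guignard qualification of order $k$, (GCQ$_k$), holds if $K_k[p]\subseteq\overline{co}\,T_k[p]$ for every arc $p$. The Abadie qualification of order $k$, (ACQ$_k$), holds if $K_k[p]\subseteq T_k[p]$ for every arc $p$.*

Equivalently, $0\in\overline{co}\,T_k[p]$, respectively $0\in T_k[p]$, for every $p\in\Pi_k$. For $k=1$, these are the classical qualifications. Condition (GCQ$_2$) is (KCQ) for all directions. Condition (ACQ$_2$) is the second-order Abadie qualification used by Aghezzaf and Hachimi (1999).

**THEOREM 5.1** *Let $g$ be of class $C^\infty$, and let $k\ge2$.*

*(a) If $k$ is even, (GCQ$_k$) implies (ACQ$_j$) for all $j=1,\dots,k-1$.*

*(b) If $k$ is odd, (GCQ$_k$) implies (ACQ$_{(k-1)/2}$).*

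*(c) For every such $k$, (GCQ$_k$) and (GCQ$_{k+1}$) together imply (ACQ$_k$).*

*In (a) and (b), no Abadie qualification of higher order follows, even for polynomial constraints in two variables.*

We need two lemmas. The first rests on linear programming over a field of rational functions, as in Jeroslow (1973).

**LEMMA 5.1** *Let $\Omega(t)=\{u\mid D(t)u\le d(t)\}$, where the entries of $D$ and $d$ are rational functions of $t$. Assume that $\Omega(t)$ meets a fixed bounded set along a sequence of $t\to0^+$. Then there are finitely many functions $\Lambda(t,u)$, affine in $u$, whose coefficients are rational with no pole at $0$, such that:*

*(i) each $\Lambda(t,\cdot)$ is nonpositive on $\Omega(t)$ for all small $t>0$;*

*(ii) if $\Lambda(0,u)\le0$ for all $\Lambda$, there is a rational map $u(t)=u+O(t)$ with $u(t)\in\Omega(t)$ for all small $t>0$.*

**Proof.** Order the field $\mathbb R(t)$ by the sign for small $t>0$. Farkas' lemma and linear programming duality hold over every ordered field. The system $Du\le d$ is solvable over $\mathbb R(t)$, since a Farkas certificate would make $\Omega(t)$ empty for all small $t$. Duality gives

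$$\min\{\|u-u'\|_\infty\mid Du'\le d\}=\max\{\eta^T(Du-d)\mid\eta\ge0,\ \|D^T\eta\|_1\le1\}.\tag{6}$$

The feasible polyhedron on the right contains no line and does not depend on $u$. The maximum is attained at one of its finitely many vertices.

For each vertex $\eta$, put $\Lambda(t,u)=\eta^T(Du-d)$. These functions satisfy (i), and their linear parts are bounded. By the assumption on $\Omega(t)$, no constant term tends to $+\infty$. We discard the functions whose constant term tends to $-\infty$. The remaining ones have no pole at $0$. Under the hypothesis of (ii), the value (6) is $O(t)$, and a minimizer $u'$ is the required map. ■

**LEMMA 5.2** *Let $k\ge2$, and let (GCQ$_k$) hold. For every $p\in\Pi_k$, there is $w$ with $p+t^{k+1}w\in\Pi_{k+1}$.*

**Proof.** Let $J$ be the set of indices with $g_j(p(t))=c_jt^{k+1}+O(t^{k+2})$ for some $c_j$. Each other $g_j(p(t))$ has a negative leading term of order at most $k$. It therefore suffices to solve $a_jw+c_j\le0$, $j\in J$.

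Let $\nu$ be a multiplier supported in $J$, and put $y=p'(0)$. For $z\in T_k[p]$, there are feasible points $x=p(t)+t^kz+o(t^k)$ along a sequence of $t\to0^+$. Since $k\ge2$ and $\nabla h_\nu(0)=0$, the gradient of $h_\nu$ equals $tB_\nu(y,\cdot)+O(t^2)$ on the segment from $p(t)$ to $x$. Hence

$$0\ge h_\nu(x)=t^{k+1}\Big(\sum_j\nu_jc_j+B_\nu(y,z)\Big)+o(t^{k+1}).$$

The expression in parentheses is thus nonpositive on $\overline{co}\,T_k[p]$, which contains $0$. So $\sum\nu_jc_j\le0$, and the theorem of the alternative gives $w$. ■

**Proof of Theorem 5.1.** Under (GCQ$_k$), the set $T_k[\pi]$ is nonempty for each $\pi\in\Pi_k$. Therefore

$$\operatorname{dist}(\pi(t),A)=O(t^k)\quad\text{along a sequence of }t\to0^+.\tag{7}$$

Part (c) follows from Lemma 5.2 and (7) at order $k+1$. For (b), let $k=2r+1$ and $p\in\Pi_r$. Then $p(t^2)\in\Pi_k$, and (7) gives $0\in T_r[p]$.

We turn to (a). Let $k=2r$, and assume (GCQ$_k$). For $p\in\Pi_r$, we have $p(t^2)\in\Pi_k$ and $T_k[p(t^2)]=T_r[p]$. Hence (GCQ$_r$) holds.

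Call an arc $p$ *$s$-liftable* if $\pi-p=O(t^{s+1})$ for some $\pi\in\Pi_k$. We prove the following statements by descending induction on $s$:

- $(L_s)$, for $r<s\le k$: every $(s-1)$-liftable arc in $\Pi_s$ is $s$-liftable.
- $(L_r)$: every arc in $\Pi_r$ is $r$-liftable.

As in Hensel's lemma, corrections of order greater than $k/2$ enter linearly. Corrections of order exactly $k/2$ enter quadratically, and Lemma 2.2 covers both cases.

Statement $(L_k)$ is trivial. Let $r\le s<k$, and assume $(L_{s+1})$. Take $p\in\Pi_s$, supposed $(s-1)$-liftable if $s>r$, and put

$$Z=\{z\mid p+t^sz\text{ is }s\text{-liftable}\}\subseteq K_s[p].$$

We must show that $0\in Z$.

*Step 1: $Z$ is defined by finitely many inequalities of degree at most two.* Let $H_0(t)$ and $H_1(t)$ be the Taylor polynomials of degree $k$ of $g(p(t))$ and $\nabla g(p(t))$. Put $q(z)=\frac12\nabla^2g(0)(z,z)$ if $s=r$, and $q=0$ if $s>r$. Uniformly for bounded $z$,

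$$g(p(t)+t^sz)=H_0(t)+t^sH_1(t)z+t^kq(z)+O(t^{k+1}).\tag{8}$$

Consider the polyhedra

$$\Omega(t)=\{(z,b)\mid H_0(t)+t^sH_1(t)z+t^kb\le0\}.$$

Along a sequence of $t\to0^+$, there are bounded vectors $z(t)$ with $g(p(t)+t^sz(t))\le O(t^{k+1})$. For $s>r$, this follows from liftability. For $s=r$, it follows from $T_r[p]\ne\emptyset$. By (8), Lemma 5.1 applies.

For each of its functions $\Lambda$, put $\varphi(z)=\Lambda(0,(z,q(z)))$, and let $\Phi$ be the family of these polynomials. They have degree at most two, and they are affine if $s>r$.

For every $R$ there is $C_R$ such that, for small $t>0$, $\|z\|\le R$ and $\rho\ge0$,

$$g_j(p(t)+t^sz)\le\rho t^{k+1}\ \ \forall j\quad\Longrightarrow\quad\varphi(z)\le C_R(1+\rho)t\ \ \forall\varphi\in\Phi.\tag{9}$$

Indeed, by (8), the point $(z,\ q(z)-(\rho+C)t\mathbf 1)$ lies in $\Omega(t)$, where $\mathbf 1=(1,\dots,1)$ and $C$ is independent of $z$, $t$ and $\rho$. It remains to use Lemma 5.1(i) and the estimate $\Lambda(t,\cdot)-\Lambda(0,\cdot)=O(t)$ on bounded sets.

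By (9), all $\varphi\in\Phi$ are nonpositive on $Z$ and on $T_s[p]$. Conversely, let $\varphi(z)\le0$ for all $\varphi\in\Phi$. Lemma 5.1(ii) gives a rational map $(z(t),b(t))=(z,q(z))+O(t)$ with values in $\Omega(t)$. By (8), the Taylor polynomial of degree $k$ of $p(t)+t^sz(t)$ belongs to $\Pi_k$. Hence $z\in Z$. We have proved that

$$T_s[p]\subseteq Z=\{z\mid\varphi(z)\le0\ \ \forall\varphi\in\Phi\}.\tag{10}$$

*Step 2: condition (2) holds with $K=K_s[p]$.* Let $z\in Z$, $\varphi(z)=0$ and $z'\in K_s[p]$. Choose $\pi\in\Pi_k$ of the form

$$\pi=p+t^s\big(z+tw+O(t^2)\big).$$

For a fixed number $\sigma>0$, consider the arc

$$p_\sigma=(1-\sigma t)\pi+\sigma t\,(p+t^sz').$$

The two arcs being combined differ by $O(t^s)$. Therefore

$$g(p_\sigma)=(1-\sigma t)g(\pi)+\sigma t\,g(p+t^sz')+O(t^{2s+1})\le O(t^{s+2}).$$

Thus $p_\sigma\in\Pi_{s+1}$. It is $s$-liftable, because $p_\sigma-\pi=O(t^{s+1})$. By $(L_{s+1})$ and Lemma 5.2, there is $\pi_\sigma\in\Pi_{k+1}$ with $\pi_\sigma-p_\sigma=O(t^{s+2})$. That is,

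$$\pi_\sigma=p+t^s\Big(z+t\big(w+\sigma(z'-z)\big)+O(t^2)\Big).$$

For $t$ small, depending on $\sigma$, estimate (9) applies to this arc with $R=\|z\|+1$ and $\rho=1$. Dividing by $t$ and passing to the limit, we obtain

$$\nabla\varphi(z)\big(w+\sigma(z'-z)\big)\le2C_R.$$

Neither $w$ nor $C_R$ depends on $\sigma$. Letting $\sigma\to\infty$ proves (2).

*Step 3: conclusion.* If $s>r$, the set $Z$ is nonempty and all $\varphi$ are affine. Lemma 2.2 gives $Z=K_s[p]$, which contains $0$. If $s=r$, then (10) and Lemma 2.2 show that $Z$ is closed and convex. By (GCQ$_r$),

$$0\in\overline{co}\,T_r[p]\subseteq Z.$$

This completes the induction.

Now let $r\le j\le k-1$ and $p\in\Pi_j$. Applying $(L_r),\dots,(L_j)$ in turn, we find that $p$ is $j$-liftable. By (7), $0\in T_j[p]$. Hence (ACQ$_j$) holds for $r\le j\le k-1$. This settles $k=2$. If $k\ge4$, then $k-2\ge r$, so (ACQ$_{k-2}$) and hence (GCQ$_{k-2}$) hold. The remaining orders follow by induction on the even number $k$.

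The last assertion of the theorem is proved in Examples 5.1 and 5.2. ■

**EXAMPLE 5.1** For $k\ge2$, consider the constraints

$$x_1\ge0,\qquad0\le x_2\le x_1^k,\qquad x_2(x_1^k-x_2)\le0.$$

Let $p=(\xi,\eta)\in\Pi_k$. After changing $p$ by $O(t^{k+1})$, we may assume that $\xi\ge0$ and $0\le\eta\le\xi^k$. The arcs $(\xi,0)$ and $(\xi,\xi^k)$ are feasible. They differ from $p$ by $O(t^k)$ in opposite vertical directions. Hence $0\in co\,T_k[p]$, and (GCQ$_k$) holds.

For $j\ge k$, the arc $(t,\frac12t^j)$ belongs to $\Pi_j$. The locally Lipschitz function $\min\{x_2,\ x_1^k-x_2\}$ vanishes on $A$ and equals $\frac12t^j$ on this arc. Thus (ACQ$_j$) fails for all $j\ge k$.

**EXAMPLE 5.2** Let $k\ge3$ be odd, and consider the single constraint

$$x_1^k-x_2^2\le0.$$

Let $p=(\xi,\eta)\in\Pi_k$. If $p(t)$ is feasible for small $t>0$, then $0\in T_k[p]$. Otherwise $0<\xi^k-\eta^2=O(t^{k+1})$. Since $k$ is odd, a square cannot cancel a leading term of order $k$. Hence $\xi=O(t^2)$, and $|\eta|<\xi^{k/2}=O(t^k)$. It follows that $(0,\pm R)\in T_k[p]$ for large $R$. Thus (GCQ$_k$) holds.

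The function $\psi(x)=\max\{x_1,0\}^{k/2}-|x_2|$ is locally Lipschitz and nonpositive on $A$. For $k/2<j<k$, the arc $(t,0)$ belongs to $\Pi_j$, and $\psi=t^{k/2}$ on it. For $j\ge k$, the arc $(t^2,\ t^k-\frac12t^j)$ belongs to $\Pi_j$, and $\psi=\frac12t^j$ on it. Thus (ACQ$_j$) fails for all $j>(k-1)/2$.

Finally, we return to problem (P). By Corollary 3.2, the Guignard qualification of order two yields the first-order conditions for any number of objectives. For the second-order conditions, the least single order which suffices is four.

**COROLLARY 5.1** *Let $g$ be of class $C^\infty$ and satisfy (GCQ$_4$), and let $0$ be locally weakly efficient. Then there is no $(y,z)$ for which the pair $(a_jy,\ a_jz+B_j(y,y))$ is lexicographically negative for every objective and lexicographically nonpositive for every active constraint. This is false with (GCQ$_1$), (GCQ$_2$) or (GCQ$_3$) in place of (GCQ$_4$).*

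**Proof.** By Theorem 5.1(a), (ACQ$_2$) holds. Such a pair $(y,z)$ would therefore give feasible points $ty+\frac12t^2z+o(t^2)$ at which all objectives are negative, a contradiction.

The constraints of Example 5.1 with $k=2$ satisfy (GCQ$_2$), and hence (GCQ$_1$). The origin is efficient for $f=(x_2-\frac23x_1^2,\ \frac13x_1^2-x_2)$, but $y=(1,0)$, $z=(0,1)$ solves the system.

The constraint of Example 5.2 with $k=3$ satisfies (GCQ$_3$). The origin is locally weakly efficient for $f=(x_2-x_1^2,\ -x_2-x_1^2,\ -x_1)$, but $y=(1,0)$, $z=0$ solves the system. ■
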